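\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\Ball{\mathbb{B}}
\def\cE{\mathcal{E}}\def\cN{\mathcal{N}}\def\cU{\mathcal{U}}\def\cZ{\mathcal{Z}}\def\cL{\mathcal{L}}
\def\a{\alpha}\def\e{\varepsilon}\def\1{\mathbf{1}}\def\ol{\overline}
\DeclareMathOperator{\co}{co}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf The Price of Robustness in Stackelberg Games with a Long Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

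\begin{abstract}
We compare a robust leader, who expects her followers to select the equilibrium worst for her, with an optimistic leader, who selects it herself. We use the drift control model of Li, Zhang and Zhu, with finitely many actions, coefficients depending only on the actions, and no terminal payoff. We assume that the followers' static games are nondegenerate and have pure equilibria, that the state carries a separate signal about each follower, and that two of the leader's actions induce unique static equilibria between which no follower is indifferent. Then, on the horizon $T$, both values are $Tv^*+O(\sqrt T)$, where $v^*$ is the value of a linear program. If in addition the leader's favorite action profile is unique and gives the followers an interior feasible and individually rational payoff, both values take the form $Tv^*-\kappa\sqrt T+O(T^{1/4})$. The two constants $\kappa$ come from standard volatility control problems, and they differ in an explicit example. In contrast, a tolerance independent of $T$ in the equilibrium condition can cost the leader an amount of order $T$.
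\end{abstract}

\noindent{\bf Keywords.} Stackelberg games, robust leader, unique implementation, folk theorem, BSDEs, $G$-expectation

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A65, 91A15, 91A20, 60H10, 93E20

\section{Introduction}

A leader, Player $0$, commits to a control $\a^0$ on $[0,T]$, and $n\ge2$ followers then choose $\a=(\a^1,\dots,\a^n)$. Player $i$ receives $J_i(\hat\a)$, where $\hat\a=(\a^0,\a)$. Let $\cE(\a^0)$ and $\cE_\e(\a^0)$ be the sets of the followers' Nash equilibria and $\e$-equilibria. The optimistic value is
\begin{equation}
\ol v_0(T):=\sup_{\a^0}\sup_{\a\in\cE(\a^0)}J_0(\a^0,\a).
\end{equation}
Since the followers need not play the equilibrium the leader likes, Li-Zhang-Zhu \cite{LZZ} proposed the robust value
\begin{equation}\label{V0}
V_0(T):=\lim_{\e\downarrow0}V_\e(T),\qquad V_\e(T):=\sup_{\a^0}\inf_{\a\in\cE_\e(\a^0)}J_0(\a^0,\a).
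\end{equation}
In a diffusion model they reduced \eqref{V0} to a time inconsistent zero sum game, which they explored heuristically on the Wasserstein space. For a discrete time mean field model with fixed $\e$, see Guo-Hu-Zhang \cite{GHZ}.

We ask how much robustness costs: what is the size of $\ol v_0(T)-V_0(T)$? In one period games the gap can be comparable to the payoffs, see \cite[Example 7.1]{LZZ}, so one might expect it to grow linearly in $T$. We study this question for finite action sets, coefficients depending only on the actions, and zero terminal payoffs.

Our first result is that, under Assumption \ref{ass} below, the gap is $O(\sqrt T)$. Apart from conditions on existence of static equilibria, monitoring and nondegeneracy, the assumption asks for two actions of the leader which induce unique static equilibria, with different payoffs for every follower. These differences may be arbitrarily small, and the leader need not influence the state. She can nevertheless secure, up to $O(\sqrt T)$, the best payoff compatible with feasibility and the followers' individual rationality. She does so with a control against which they have exactly one equilibrium.

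Our second result identifies the next term, when the leader has a unique favorite profile $\hat a^*$ and its payoff to the followers is interior. In that case
\begin{equation}\label{intro}
V_0(T)=Tv^*-\kappa(\cU)\sqrt T+O(T^{1/4}),\qquad \ol v_0(T)=Tv^*-\kappa(\cN)\sqrt T+O(T^{1/4}).
\end{equation}
Here $\cN$ is the set of volatilities of the followers' continuation values which make $\hat a^*$ a static equilibrium, and $\cU$ is the set of those which make it the only one. The number $\kappa(\cZ)$ is the value of an $n$-dimensional martingale control problem with volatility in $\cZ$. Thus, to this order, the robust problem is a standard time consistent one, and robustness amounts to replacing $\cN$ by $\cU$. In Example \ref{eg1} the gap is $\sqrt{2T/\pi}+O(T^{1/4})$.

The lower bounds rest on the observation that static uniqueness is needed only along the intended play. The upper bound for $V_0$ must cover all controls of the leader, including those with many equilibria. For this we show that the followers can follow any selection of static equilibria, however discontinuous, in an $\e$-equilibrium. Both arguments use the BSDE description of equilibria in Feinstein-Rudloff-Zhang \cite{FRZ} and Qiao-Zhang \cite{QZ}. The latter work assumes that the set valued Hamiltonian is continuous, which typically fails here.

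Our construction borrows from repeated games. Incentives tangential to a set of payoffs are due to Fudenberg-Levine-Maskin \cite{FLM} and, for Brownian signals, to Sannikov \cite{San} and Bernard-Frei \cite{BF}. A final phase built from distinct static equilibria goes back to Beno\^{\i}t-Krishna \cite{BK} and Smith \cite{Smith}. For discounted games with imperfect monitoring, H\"orner-Takahashi \cite{HT} obtained the rate $(1-\delta)^{1/4}$, and $(1-\delta)^{1/2}$ for strictly individually rational payoffs. These works produce \emph{some} equilibrium with a given payoff, and so give no lower bound for \eqref{V0}. Unique implementation by a static principal was studied by Segal \cite{Segal} and Winter \cite{Winter}, whose divide and conquer schemes reappear in the set $\cU$. The power of small outside incentives in the finitely repeated prisoners' dilemma was shown by Conlon \cite{Conlon} and Matsushima \cite{Mat}. We know of no earlier long horizon result for \eqref{V0}.

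Finally, it matters that $\e\to0$ in \eqref{V0}. We give a game where $V_0(T)/T\to2$ while, for some $\e$ independent of $T$, $V_\e(T)/T$ is asymptotically at most a small constant. This is in the spirit of the collusive $\e$-equilibria of Radner \cite{Radner}.

Section \ref{s2} contains the model and the main theorems, and Section \ref{s3} the two results on the followers' equilibria. The theorems are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} treats a fixed tolerance, and Section \ref{s7} collects the examples.

\section{The model and the main results}\label{s2}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\P)$, with augmented filtration $\mathbb F$. As in \cite{LZZ}, the state process is $X\equiv B$ and the players control its law. Player $i$ has a finite action set $A_i$, with $|A_i|\ge2$ for $i\ge1$, and controls are $\mathbb F$-progressively measurable. A hat always indicates that the leader's coordinate is included. Thus $A:=A_1\times\dots\times A_n$ and $\hat a=(a_0,a)\in\hat A:=A_0\times A$.

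The data are $b:\hat A\to\R^d$ and $\hat f=(f_0,f):\hat A\to\R\times\R^n$. Let $\P^{\hat\a}$ be the Girsanov measure under which $B^{\hat\a}_t:=B_t-\int_0^tb(\hat\a_s)ds$ is a Brownian motion, and set
\[
J_i(\hat\a):=\E^{\hat\a}\int_0^Tf_i(\hat\a_t)dt,\quad i=0,\dots,n,\qquad J:=(J_1,\dots,J_n).
\]
Then $J(\hat\a)=Y^{\hat\a}_0$, where $(Y^{\hat\a},Z^{\hat\a})$ takes values in $\R^n\times\R^{n\times d}$ and solves
\begin{equation}\label{BSDE}
Y_t=\int_t^TF(\hat\a_s,Z_s)ds-\int_t^TZ_sdB_s,\qquad F(\hat a,z):=f(\hat a)+zb(\hat a).
\end{equation}
By the \emph{static game} $(a_0,z)$ we mean the followers' game with payoffs $F(a_0,\cdot,z)$, in pure actions. Denote
\[
\cN(\hat a):=\{z: a\mbox{ is an equilibrium of }(a_0,z)\},\qquad
\cU(\hat a):=\cN(\hat a)\setminus\bigcup_{a'\ne a}\cN(a_0,a').
\]
The minmax levels, the feasible and individually rational set, and the leader's linear program are
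\begin{gather*}
m_i:=\min_{a_0,a^{-i}}\max_{a_i}f_i(\hat a),\qquad \Pi:=\{w\in\co f(\hat A): w_i\ge m_i,\ i=1,\dots,n\},\\
v^*:=\max\{w_0:(w_0,w)\in\co\hat f(\hat A),\ w\in\Pi\}.
\end{gather*}

\begin{assum}\label{ass}
(i) Every static game $(a_0,z)$ has an equilibrium.

\noindent(ii) For each $\hat a$ and $i\ge1$ there is $\vartheta_i(\hat a)\in\R^d$ such that $a'\mapsto\vartheta_i(\hat a)\cdot b(a_0,a')$ is a function of $a'_i$ alone, with unique maximizer $a_i$.

\noindent(iii) For $i\ge1$, each map $a_i\mapsto f_i(a_0,a^{-i},a_i)$ has a unique maximizer. The set $\Pi$ has nonempty interior.

\noindent(iv) There are $\hat a^\flat,\hat a^\sharp\in\hat A$ such that $0\in\cU(\hat a^\flat)\cap\cU(\hat a^\sharp)$ and $f_i(\hat a^\flat)\ne f_i(\hat a^\sharp)$ for all $i\ge1$.
\end{assum}

\begin{rem}\label{rem-ass}
If $d=n$, $A_i=\{0,1\}$ and $b(\hat a)=a$, then (ii) holds. In this case (i) holds whenever each $f(a_0,\cdot)$ is a potential game or a supermodular game, because these classes are stable under adding $za$. Condition (iv) cannot be dropped, see Example \ref{eg3}.
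\end{rem}

\begin{thm}\label{thm1}
Let Assumption \ref{ass} hold. There is a constant $C$ such that, for all $T\ge1$,
\[
Tv^*-C\sqrt T\le V_0(T)\le Tv^*,\qquad Tv^*-C\sqrt T\le\ol v_0(T)\le Tv^*.
\]
The lower bounds are achieved by a control $\a^0$ for which $\cE(\a^0)$ is a singleton.
\end{thm}

For the second order term we need one more condition.

\begin{assum}\label{ass2}
The function $f_0$ has a unique maximizer $\hat a^*$, and $y^*:=f(\hat a^*)$ lies in the interior of $\Pi$.
\end{assum}

In this case $v^*=f_0(\hat a^*)$. The leader's cost of changing the followers' total payoff by $x\in\R^n$ is
\begin{equation}\label{ell}
\ell(x):=\min\Big\{\sum_{\hat a\ne\hat a^*}s_{\hat a}\big(v^*-f_0(\hat a)\big):\ s_{\hat a}\ge0,\ \sum_{\hat a\ne\hat a^*}s_{\hat a}\big(f(\hat a)-y^*\big)=x\Big\}.
\end{equation}
This function is finite, convex and positively homogeneous, hence Lipschitz, and $\ell(x)\ge c|x|$ for some $c>0$. For $\cZ\subset\R^{n\times d}$ define
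\begin{equation}\label{kappa}
\kappa(\cZ):=\inf_{x\in\R^n}\inf_Z\ \E\Big[\ell\Big(x+\int_0^1Z_tdB_t\Big)\Big],
\end{equation}
where $Z$ is progressively measurable and takes finitely many values, all in $\cZ$.\footnote{For fixed $x$ and a fixed finite set of values, the inner infimum is minus the $G$-expectation of $-\ell(x+\xi)$, where $\xi$ is $G$-normal and $G(S)=\frac12\max_z\tr(zz^\top S)$. See Peng \cite{Peng}.}

\begin{thm}\label{thm2}
Let Assumptions \ref{ass} and \ref{ass2} hold. Then \eqref{intro} holds as $T\to\infty$, with $\cU=\cU(\hat a^*)$ and $\cN=\cN(\hat a^*)$. Moreover, for $\cZ=\cU$ or $\cN$, $\kappa(\cZ)>0$ if and only if $\dist(0,\cZ)>0$.
\end{thm}

In particular, suppose that $a^*$ is one of several equilibria of the static game $(a_0^*,0)$. These equilibria are strict by Assumption \ref{ass} (iii), so $\kappa(\cN)=0<\kappa(\cU)$, and the price of robustness is exactly of order $\sqrt T$.

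Assumption \ref{ass} is in force in Sections \ref{s3}--\ref{s6}. Each $\cN(\hat a)$ is closed, so by (i) each $\cU(\hat a)$ is open. After multiplying the $\vartheta_i$ by a large constant, we have the following for $z=\sum_{j=1}^nu^j\vartheta_j(\hat a)^\top$ with $u^j\in\R^n$:
\begin{equation}\label{dom}
\begin{array}{l}
\mbox{if $u^i_i\ge1$, then $a_i$ is strictly dominant for Player $i$ in the game $(a_0,z)$;}\\
\mbox{if $u^i_i=0$, then Player $i$ has the same best replies as in the game $(a_0,0)$.}
\end{array}
\end{equation}
In particular $\cU(\hat a)\neq\emptyset$. We write $\Ball(x,r)$ for closed balls and use the Euclidean norm on matrices. The constants $c,C>0$ may change from line to line. Outside Section \ref{s3} they do not depend on the horizon.

\section{The equilibria of the followers}\label{s3}

In this section $T$ is fixed. The densities $d\P^{\hat\a}/d\P$ and their inverses are then bounded in every $\mathbb L^p$, $p<\infty$, uniformly in $\hat\a$. Given $\hat\a$, $y\in\R^n$ and a square integrable $\R^{n\times d}$-valued process $\beta$, set
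\begin{equation}\label{zeta}
\zeta:=y-\int_0^Tf(\hat\a_t)dt+\int_0^T\beta_tdB^{\hat\a}_t.
\end{equation}
For any other control $\hat\a'$, Girsanov's theorem gives
\begin{equation}\label{dev}
J(\hat\a')+\E^{\hat\a'}[\zeta]=y+\E^{\hat\a'}\int_0^T\big[F(\hat\a'_t,\beta_t)-F(\hat\a_t,\beta_t)\big]dt.
\end{equation}
Denote the static regret by $r_i(\hat a,z):=\max_{a_i'}F_i(a_0,a^{-i},a_i',z)-F_i(\hat a,z)$. The following lemma is standard, cf. \cite[Section 2]{LZZ}.

\begin{lem}\label{lem-dev}
(i) If $\beta_t\in\cN(\hat\a_t)$ and $\E^{\hat\a'}|\zeta|\le\e$ for all $\hat\a'$, then $\a\in\cE_{2\e}(\a^0)$.

\noindent(ii) If $\a\in\cE_\e(\a^0)$, then $\E\int_0^T\big(1\wedge r_i(\hat\a_t,Z^{\hat\a}_t)\big)dt\le C\sqrt\e$ for all $i\ge1$.

\noindent In particular, $\a\in\cE(\a^0)$ if and only if $Z^{\hat\a}_t\in\cN(\hat\a_t)$, $dt\times d\P$-a.e.
\end{lem}
\begin{proof}
For (i), apply \eqref{dev} to $\hat\a$ itself and to its unilateral deviations. For (ii), take $(y,\beta)=(J(\hat\a),Z^{\hat\a})$, so that $\zeta=0$, and let Player $i$ deviate to a pointwise maximizer of $F_i$. Then \eqref{dev} yields $\E^{\hat\a'}\int_0^Tr_i\,dt\le\e$, and the Cauchy-Schwarz inequality transfers the bound to $\P$. The last claim is the case $\e=0$.
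\end{proof}

\begin{defn}
A control $\hat\a$ is \emph{firm} if there are compact sets $K(\hat a)\subset\cU(\hat a)$ such that $Z^{\hat\a}_t\in K(\hat\a_t)$, $dt\times d\P$-a.e. A \emph{firm family} is a family of controls which depend measurably on a parameter and are firm with the same sets $K(\hat a)$.
\end{defn}

By the strong Markov property, a member of a firm family can be started at a stopping time $\sigma$, with an $\mathcal F_\sigma$-measurable parameter, by applying it to $B_{\sigma+\cdot}-B_\sigma$. We shall concatenate controls in this way.

\begin{prop}\label{prop-firm}
If $\hat\a^*=(\a^0,\a^*)$ is firm, then $\cE(\a^0)=\{\a^*\}$ and $V_0(T)\ge J_0(\hat\a^*)$.
\end{prop}
\begin{proof}
By Lemma \ref{lem-dev}, $\a^*\in\cE(\a^0)$. Let $\e\ge0$, $\a\in\cE_\e(\a^0)$ and $\hat\a=(\a^0,\a)$. Denote
\[
\Delta Y:=Y^{\hat\a}-Y^{\hat\a^*},\qquad \Delta Z:=Z^{\hat\a}-Z^{\hat\a^*},\qquad \bar r:=1\wedge\sum_ir_i(\hat\a,Z^{\hat\a}).
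\]
By compactness, $\sum_ir_i(a_0,a',z)\ge c$ whenever $z\in K(a_0,a)$ and $a'\ne a$. Since the $r_i$ are Lipschitz in $z$,
\begin{equation}\label{ind}
\1_{\{\a_t\ne\a^*_t\}}\le C(\bar r_t+|\Delta Z_t|).
\end{equation}
As $Z^{\hat\a^*}$ is bounded, it follows that
\[
|F(\hat\a,Z^{\hat\a})-F(\hat\a^*,Z^{\hat\a^*})|\le C|\Delta Z|+C\1_{\{\a\ne\a^*\}}\le C(\bar r+|\Delta Z|).
\]
It\^o's formula for $e^{\lambda t}|\Delta Y_t|^2$, with $\lambda$ large, gives $\E\int_0^T|\Delta Z|^2dt\le C\E\int_0^T\bar r^2dt$. The right side is at most $C\sqrt\e$ by Lemma \ref{lem-dev} (ii). Squaring \eqref{ind}, we get $\E\int_0^T\1_{\{\a\ne\a^*\}}dt\le C\sqrt\e$. For $\e=0$ this is the uniqueness. As $\e\to0$ it implies $J_0(\hat\a)\to J_0(\hat\a^*)$, uniformly in $\a\in\cE_\e(\a^0)$.
\end{proof}

The next result goes in the opposite direction. Whatever the leader does, the followers may prescribe which static equilibria they are willing to play.

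\begin{prop}\label{prop-sel}
Let $\cZ(\hat a)\subset\cN(\hat a)$ be nonempty sets such that $\bigcup_a\cZ(a_0,a)=\R^{n\times d}$ for every $a_0$. For any $\a^0$ and $\e>0$ there are $\a,y,\beta$ such that $\beta_t\in\cZ(\hat\a_t)$ and the variable \eqref{zeta} satisfies $\E^{\hat\a'}|\zeta|\le\e$ for all $\hat\a'$. In particular, $\a\in\cE_{2\e}(\a^0)$.
\end{prop}
\begin{proof}
{\bf Step 1.} Fix $\delta\in(0,1)$ and let $\pi$ be the projection on $\Ball(0,1/\delta)$. Denote
\begin{gather*}
\varrho(\hat a,z):=\dist(z,\cZ(\hat a)),\qquad q(\hat a,z):=\frac{(\delta-\varrho(\hat a,z))^+}{\sum_{a'}(\delta-\varrho(a_0,a',z))^+},\\
H_t(z):=\sum_aq(\a^0_t,a,z)F(\a^0_t,a,\pi z).
\end{gather*}
The denominator is at least $\delta$, so $H$ is Lipschitz in $z$. By Pardoux-Peng \cite{PP}, the BSDE with generator $H$ and terminal value $0$ has a solution $(Y,Z)$. Since $|H_t(z)|\le C(1+|z|)$, we have $\E\int_0^T|Z|^2dt\le C$, with $C$ independent of $\delta$.

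{\bf Step 2.} We now use the classical chattering construction. Divide $[0,T]$ into $k$ equal intervals. On each of them but the first, let $\a^k$ take the value $a$ for a time equal to the integral of $q(\a^0_t,a,Z_t)$ over the preceding interval. On the first let $\a^k$ be constant. Then $\a^k$ is a control. Almost surely, $\1_{\{\a^k=a\}}\to q(\a^0,a,Z)$ in the weak$^*$ topology of $\mathbb L^\infty[0,T]$, because the primitives converge uniformly.

Set $\hat\a^k:=(\a^0,\a^k)$. Using countable dense subsets, choose a progressively measurable $\beta^k_t\in\cZ(\hat\a^k_t)$ with $|\beta^k_t-Z_t|\le\varrho(\hat\a^k_t,Z_t)+\delta$. Note that $q=0$ where $\varrho\ge\delta$, and that $\varrho(\hat a,z)\le C+|z|$. Hence, by dominated convergence,
\[
\limsup_{k\to\infty}\E\int_0^T|\beta^k-Z|^2dt\le4\delta^2T.
\]
The variable \eqref{zeta} associated with $(\hat\a^k,Y_0,\beta^k)$ is
\[
\zeta^k=\int_0^T\big[H_t(Z_t)-F(\hat\a^k_t,\pi Z_t)\big]dt+\int_0^T(\pi Z_t-\beta^k_t)b(\hat\a^k_t)dt+\int_0^T(\beta^k_t-Z_t)dB_t.
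\]
The first term tends to $0$ boundedly, and $|Z-\pi Z|^{3/2}\le\delta^{1/2}|Z|^2$. Thus $\limsup_k\|\zeta^k\|_{\mathbb L^{3/2}}\le C\delta^{1/3}$. We conclude by H\"older's inequality, taking $\delta$ small and then $k$ large.
\end{proof}

\section{A folk theorem for the robust leader}\label{s4}

We construct firm controls in two phases. During a long first phase, the followers' continuation values stay near a straight line. A short second phase pays the remaining discrepancy exactly. We begin with the second phase.

\begin{lem}\label{lem-end}
There are $s_0,c_0>0$, $y^\circ\in\R^n$, and a firm family of controls on $[0,s_0]$, indexed by $y\in\Ball(y^\circ,c_0)$, such that $J=y$.
\end{lem}
\begin{proof}
Fix $\hat a$. Denote $h:=f(\hat a^\sharp)-f(\hat a^\flat)$ and $\vartheta:=\sum_j\sgn(h_j)\vartheta_j(\hat a)$. Then $\vartheta\ne0$, since $\vartheta\cdot b(a_0,\cdot)$ is not constant. For $s\in[0,1]$ set
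\[
W_t:=\vartheta\cdot(B_t-b(\hat a)t),\qquad\sigma:=s\wedge\inf\{t:|W_t|=1\}.
\]
Given $k>0$, play $\hat a$ until $\sigma$, then $\hat a^\sharp$ for a time $k(1+W_\sigma)$, and then $\hat a^\flat$ until time $2k+1$. The followers' total payoff is
\[
(2k+1)f(\hat a^\flat)+k(1+W_\sigma)h+\sigma\big(f(\hat a)-f(\hat a^\flat)\big).
\]
Under the associated measure, $W$ is up to time $\sigma$ a Brownian motion with variance rate $|\vartheta|^2$. For such a motion started at $x$, let $\phi(t,x)$ be the expectation of the minimum of $t$ and the exit time from $(-1,1)$. Since $\frac12|\vartheta|^2\partial_{xx}\phi=\partial_t\phi-1\le0$ and $0\le\phi\le(1-x^2)/|\vartheta|^2$, we have $|\partial_x\phi|\le2/|\vartheta|^2$. Taking conditional expectations of the total payoff, we find
\[
Z_t=\Big[kh+\partial_x\phi(s-t,W_t)\big(f(\hat a)-f(\hat a^\flat)\big)\Big]\vartheta^\top\1_{\{t<\sigma\}}.
\]
For $k$ large, \eqref{dom} and Assumption \ref{ass} (iv) show that these controls form a firm family.

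Their values are a constant plus $\phi(s,0)(f(\hat a)-f(\hat a^\flat))$, and $\phi(\cdot,0)$ is continuous and strictly increasing. By Assumption \ref{ass} (iii) there are $n$ profiles $\hat a$ for which the vectors $f(\hat a)-f(\hat a^\flat)$ are linearly independent. Concatenate the corresponding $n$ blocks. Later blocks add only a constant to $Y$, so they do not change $Z$ in earlier ones. The values of the concatenation fill a nondegenerate parallelepiped.
\end{proof}

For the first phase, let $e_0,\dots,e_n$ be the canonical basis of $\R^{n+1}$. Fix a finite set $\Lambda\subset\R$, whose elements serve only as bookkeeping corrections to the leader's payoff, and denote
\[
G_\Lambda:=\big\{\hat w\in\co\big(\hat f(\hat A)+\Lambda e_0\big):w_i\ge m_i,\ i=1,\dots,n\big\}.
\]
For parameters $\eta\in(0,1)$ and $L,\rho\ge1$, introduce
\[
\chi(r):=e^{-(r+\rho)/L},\qquad\Psi(\hat x):=\frac12|\hat x|^2+\sum_{i=1}^n\chi(x_i),\qquad\Gamma:=\{\hat x\in\R^{n+1}:2\Psi(\hat x)\le(1+\eta^2)\rho^2\}.
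\]
The set $\Gamma$ is convex and contained in $\Ball(0,2\rho)$, and for large $\rho$ it has $0$ in its interior. It is a ball flattened near the directions $-e_i$. Near these directions the required incentives become large, and the flattening is what gives the rate $\sqrt T$ when individual rationality binds.

\begin{lem}\label{lem-geo}
For all small $\eta$ and all large $L$ there is $C_1$ with the following property. Let $\delta\in(0,1]$, $\rho\ge C_1/\delta$, $\Ball(\hat w,\delta)\subset G_\Lambda$ and $\hat x\in\partial\Gamma$. Then there are $\hat a\in\hat A$, $\lambda\in\Lambda$ and $\hat z\in\R^{(n+1)\times d}$, with last $n$ rows $z$, such that
\begin{equation}\label{geo}
z\in\cU(\hat a),\quad\hat z^\top\nabla\Psi(\hat x)=0,\quad
\frac12\tr\big(\hat z^\top D^2\Psi(\hat x)\hat z\big)<\nabla\Psi(\hat x)\cdot\big(\hat f(\hat a)+\lambda e_0-\hat w\big).
\end{equation}
This lemma does not use Assumption \ref{ass} (iv).
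\end{lem}
\begin{proof}
Here $c,C$ do not depend on $\eta,L,\rho,\delta$. Since $\rho\ge C_1$, we may take $\rho$ large in terms of $\eta$ and $L$. Denote
\begin{gather*}
p:=\nabla\Psi(\hat x),\qquad Q:=D^2\Psi(\hat x),\qquad\nu:=p/|p|,\\
\theta_j:=(1-\nu_j^2)^{1/2},\qquad g:=\nu\cdot\big(\hat f(\hat a)+\lambda e_0-\hat w\big).
\end{gather*}
When $\theta_j>0$, the vector $u^j:=(e_j-\nu_j\nu)/\theta_j^2$ is orthogonal to $\nu$, and satisfies $u^j_j=1$ and $|u^j|=1/\theta_j$. We use either the \emph{full matrix} $\hat z=\sum_{j=1}^nu^j\vartheta_j(\hat a)^\top$, or the \emph{$i$-reduced matrix}, in which the term $j=i$ is omitted. By \eqref{dom}, the full matrix satisfies the first two conditions in \eqref{geo}. By Assumption \ref{ass} (iii) so does the $i$-reduced one, provided $a_i$ maximizes $f_i(a_0,a^{-i},\cdot)$. It remains to obtain $\tr(\hat z^\top Q\hat z)<2|p|g$.

{\bf Case 1.} $x_i\ge-\rho$ for all $i\ge1$. Then $Q\le2I$, $|p-\hat x|\le n$ and $|\hat x|^2\ge(1+\eta^2)\rho^2-2n$. Hence $|p|\ge\rho/2$, and $\nu_i\ge-(1+\eta^2)^{-1/2}-C/\rho$ for $i\ge1$. In particular, $\nu_i\le0$ implies $\theta_i\ge\eta/2$.

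Choose $(\hat a,\lambda)$ to maximize $g$. Since $\hat w+\delta\nu\in G_\Lambda$, we have $g\ge\delta$. If $\theta_j\ge\eta/2$ for all $j\ge1$, use the full matrix. Otherwise $|\nu-e_i|\le\eta$ for some $i\ge1$. As $\hat A$ is finite and $\eta$ is small, $\hat a$ then maximizes $f_i$, and we use the $i$-reduced matrix. In both situations $\tr(\hat z^\top Q\hat z)\le C/\eta^2<\rho\delta\le2|p|g$, if $C_1$ is large.

{\bf Case 2.} $x_i<-\rho$ for some $i\ge1$. Let $\hat x^{-i},p^{-i}$ denote the other $n$ coordinates. Then $|\hat x^{-i}|\le\eta\rho$, so $\chi(x_j)\le1$ for $j\ne i$. Therefore
\[
|p^{-i}-\hat x^{-i}|\le n,\qquad|p|\ge-p_i\ge\rho+\frac{\chi(x_i)}L,\qquad\theta:=\theta_i=\frac{|p^{-i}|}{|p|}\le2\eta.
\]
It follows that $|\nu+e_i|\le2\theta$, and that $|u^j|\le2$ and $|u^j_i|\le4\theta$ for $j\ne i$. Writing $z_i$ for the $i$-th row, we also have
\begin{equation}\label{trace}
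\tr(\hat z^\top Q\hat z)\le2|\hat z|^2+L^{-1}|p||z_i|^2.
\end{equation}
Let $D\ge1$ bound the diameter of $\hat f(\hat A)+\Lambda e_0$.

Suppose first that $\theta\le\delta/(4D)$. Let $\hat a$ attain the minmax $m_i$, with $a_i$ the best reply. Take any $\lambda$ and the $i$-reduced matrix. Since $w_i\ge m_i+\delta$, we have $g\ge\delta-2\theta D\ge\delta/2$. The right side of \eqref{trace} is at most $C+C|p|\delta^2/L$, which is less than $|p|\delta$ for $L$ and $C_1$ large.

Suppose now that $\theta>\delta/(4D)$. Let $\hat a$ minimize $f_i$, and take any $\lambda$ and the full matrix. As $|A_i|\ge2$ and best replies are unique, $\min f_i<m_i$. Thus $g\ge m_i-\min f_i-4\eta D\ge c$ for $\eta$ small. The right side of \eqref{trace} is at most $C/\theta^2+C|p|/L$. So, for $L$ large, it suffices to show that $\theta^2|p|$ is large. From $\hat x\in\partial\Gamma$ we get $\chi(x_i)\le\rho^2$, hence $|x_i|\le\rho+2L\log\rho$, and then
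\[
|\hat x^{-i}|^2+2\chi(x_i)\ge\eta^2\rho^2-(x_i^2-\rho^2)-2n\ge\eta^2\rho^2/2.
\]
If $|\hat x^{-i}|\ge\eta\rho/2$, then $\theta^2|p|=\theta|p^{-i}|\ge c\eta\delta\rho$. Otherwise $\chi(x_i)\ge\eta^2\rho^2/8$, and $\theta^2|p|\ge c(\eta\delta\rho)^2/L$. Both bounds are large when $C_1$ is large.
\end{proof}

\begin{lem}\label{lem-steer}
Fix $\eta,L,\delta,\rho$ as in Lemma \ref{lem-geo}. Whenever $\Ball(\hat w,\delta)\subset G_\Lambda$, there are a control $\hat\a$, a $\Lambda$-valued process $\lambda$ and a bounded process $\hat Z$ such that
\begin{equation}\label{R}
\hat R_t=(R^0_t,R_t):=\int_0^t\big[\hat w-\hat f(\hat\a_s)-\lambda_se_0\big]ds+\int_0^t\hat Z_sdB^{\hat\a}_s\in\Gamma,\qquad t\ge0.
\end{equation}
They depend measurably on $\hat w$. The last $n$ rows of $\hat Z$ satisfy $Z_t\in K(\hat\a_t)$, for compact sets $K(\hat a)\subset\cU(\hat a)$ independent of $\hat w$.
\end{lem}
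\begin{proof}
For $\hat x\in\partial\Gamma$ take $(\hat a,\lambda,\hat z)$ from Lemma \ref{lem-geo}. For $\hat x'$ near $\hat x$, let $\hat z(\hat x')$ be obtained by projecting the columns of $\hat z$ on $\nabla\Psi(\hat x')^\perp$. This function is smooth. Since $\cU(\hat a)$ is open, \eqref{geo} remains true on a small closed ball around $\hat x$, and for all $\hat w'$ near $\hat w$. For $\hat x$ in the interior of $\Gamma$, take a ball contained in the interior, and any constant $(\hat a,\lambda,\hat z)$ with $z\in\cU(\hat a)$. By compactness there are finitely many of these balls and $r>0$ such that each $\Ball(\hat x,r)$, $\hat x\in\Gamma$, lies in one of them.

Start from $\hat R_0=0$. Select such a ball for the current position, and solve \eqref{R} with its coefficients $(\hat a,\lambda,\hat z(\hat R_t))$ until $\hat R$ has moved by $r$. Then select again. Each step is a Lipschitz SDE driven by $B$. The coefficients are bounded, so the switching times do not accumulate. In a boundary ball, $\Psi(\hat R_t)$ has no martingale part and decreases, by \eqref{geo}. Hence $\hat R$ stays in $\Gamma$. Finally, the admissible $\hat w$ form a compact set, so finitely many systems of balls serve all of them.
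\end{proof}

We now join the two phases. Denote $G:=G_{\{-1,0\}}$.

\begin{prop}\label{prop-del}
There are $C_0,\tau_0$ such that, whenever $\tau\ge\tau_0$ and $\Ball(\hat w,C_0/\sqrt\tau)\subset G$, some firm control on $[0,\tau]$ satisfies
\[
J=\tau w,\qquad J_0\ge\tau w_0-C_0\sqrt\tau.
\]
For $\tau$ in a bounded set, these controls form a firm family indexed by $(\tau,\hat w)$.
\end{prop}
\begin{proof}
Set $\delta:=\lceil\tau\rceil^{-1/2}$, $\rho:=C_1/\delta$, $k:=\lceil2\rho/c_0\rceil$ and $S:=\tau-ks_0$. Then $k\le C\sqrt\tau$, and $S\ge\tau/2$ if $\tau_0$ is large. Define $\hat w'=(w_0,w')$ by $Sw'+ky^\circ=\tau w$. Since $|w'-w|\le C/\sqrt\tau$, we have $\Ball(\hat w',\delta)\subset G$ if $C_0$ is large.

On $[0,S]$ use the control of Lemma \ref{lem-steer} for $\hat w'$. On $[S,\tau]$ use $k$ times the control of Lemma \ref{lem-end} with $y=y^\circ+R_S/k$. Then $Y^{\hat\a}_S=ky^\circ+R_S$. By \eqref{R} and uniqueness for \eqref{BSDE},
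\[
Y^{\hat\a}_t=ky^\circ+(S-t)w'+R_t,\qquad Z^{\hat\a}_t=Z_t,\qquad t\le S.
\]
Thus $\hat\a$ is firm and $J=\tau w$. Since $\lambda\le0$, the zeroth coordinate of \eqref{R} gives $\E^{\hat\a}\int_0^Sf_0(\hat\a_t)dt\ge Sw_0-2\rho$. Hence $J_0\ge\tau w_0-C\sqrt\tau$. The last claim holds because $\delta$ takes finitely many values when $\tau$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The convex set $G$ has nonempty interior because $\Pi$ has, and $\max_Gw_0=v^*$. Move from a maximizer a fraction $C/\sqrt T$ of the way towards a fixed interior point. For large $T$ the resulting $\hat w$ is admissible in Proposition \ref{prop-del}, so some firm control has $J_0\ge Tv^*-C\sqrt T$. For bounded $T$ the constant control $\hat a^\flat$ does the same. Proposition \ref{prop-firm} now gives the lower bounds and the uniqueness.

By Proposition \ref{prop-sel} with $\cZ=\cN$, the sets $\cE_\e(\a^0)$ are nonempty for $\e>0$. Let $\a\in\cE_\e(\a^0)$. Player $i$ may deviate to a pointwise maximizer of $f_i$, so $J_i(\hat\a)\ge Tm_i-\e$. Also $(J_0,J)(\hat\a)\in T\co\hat f(\hat A)$. The upper bounds follow by sending $\e\to0$ and by taking $\e=0$, respectively.
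\end{proof}

\section{The second order term}\label{s5}

In this section Assumption \ref{ass2} also holds, and $\cZ$ stands for $\cU(\hat a^*)$ or $\cN(\hat a^*)$. The set $\cU(\hat a^*)$ need not be convex, so we first check that additional noise cannot lower the cost in \eqref{kappa}.

\begin{lem}\label{lem-relax}
On any filtered probability space, let $M$ be a continuous $\R^n$-valued martingale with $\E\sup_{t\le T}|M_t|<\infty$ and $d\langle M\rangle_t=\gamma_tdt$. Assume that for a.e. $(t,\omega)$ there is $z\in\cZ$ with $\gamma_t\ge zz^\top$. Then $\E[\ell(M_T)]\ge\kappa(\cZ)\sqrt T$.
\end{lem}
\begin{proof}
Let $\Sigma$ be the closed convex hull of $\{zz^\top:z\in\cZ\}$. Let $h\in\R^n$ have no zero coordinate, and set $\vartheta:=\sum_j\sgn(h_j)\vartheta_j(\hat a^*)\ne0$. By \eqref{dom}, $kh\vartheta^\top\in\cZ$ for all large $k$, so $hh^\top$ lies in the recession cone of $\Sigma$. This cone is closed and convex, hence contains all nonnegative definite matrices. Thus $\gamma_t\in\Sigma$.

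Let $(z^j)$ be dense in $\cZ$, and let $\gamma^k_t$ be the projection of $\gamma_t$ on $\Sigma_k:=\co\{z^j(z^j)^\top:j\le k\}$. Then $\gamma^k\to\gamma$ and $|\gamma^k|\le C+|\gamma|$. On an extension of the space write $M=M_0+\int\gamma^{1/2}dW$ with a Brownian motion $W$, and set $M^k:=M_0+\int(\gamma^k)^{1/2}dW$. By the Burkholder-Davis-Gundy inequality and dominated convergence, $M^k_T\to M_T$ in $\mathbb L^1$.

Let $U_k(t,x):=\inf_Z\E[\ell(x+\int_t^TZdB)]$, where $Z$ takes values in $\{z^1,\dots,z^k\}$. This function is Lipschitz in $x$ and H\"older continuous in $t$, and $U_k(0,\cdot)\ge\kappa(\cZ)\sqrt T$ by scaling. The dynamic programming principle gives
\[
U_k(t,x)\le\E\big[U_k(s,x+z^j(B_s-B_t))\big],\qquad t\le s,\ j\le k.
\]
These inequalities are preserved by mollification. Therefore every mollification $U$ of $U_k$ satisfies $\partial_tU+\frac12\tr(\gamma D^2U)\ge0$ for $\gamma=z^j(z^j)^\top$, and hence for all $\gamma\in\Sigma_k$. Apply It\^o's formula to $U(t,M^k_t)$ and remove the mollification. We get $\E[\ell(M^k_T)]\ge\E[U_k(0,M_0)]\ge\kappa(\cZ)\sqrt T$, and it remains to let $k\to\infty$.
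\end{proof}

\begin{lem}\label{lem-huber}
In any dimension, if $M=x+\int ZdB$ with $Z$ bounded, then
\[
\E|M_1|\ge\E\int_0^1\frac{1\wedge|Z_t|^2}{4\sqrt{1-t}}\,dt.
\]
\end{lem}
\begin{proof}
Let $\varphi(t,x):=|x|^2/(2\sqrt{1-t})$ if $|x|\le\sqrt{1-t}$, and $\varphi(t,x):=|x|-\frac12\sqrt{1-t}$ otherwise. Then $\varphi\ge0$ and $\varphi(1,x)=|x|$. For $t<1$, $\varphi$ is $C^1$, nondecreasing in $t$ and convex in $x$, with Lipschitz gradient in $x$. In the first region $D^2\varphi=I/\sqrt{1-t}$, and in the second $\partial_t\varphi=1/(4\sqrt{1-t})$. So, for every $z$,
\[
\partial_t\varphi+\tfrac12\tr(zz^\top D^2\varphi)\ge\frac{1\wedge|z|^2}{4\sqrt{1-t}}\quad\mbox{a.e.}
\]
Mollify in $x$ and apply It\^o's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
{\bf Step 1.} We prove the upper bounds. Set $\cZ(\hat a^*):=\cU(\hat a^*)$, and $\cZ(\hat a):=\cN(\hat a)$ for $\hat a\ne\hat a^*$. In words, the followers play the leader's favorite profile only when they have no alternative. These sets satisfy the hypothesis of Proposition \ref{prop-sel}, by Assumption \ref{ass} (i). Given $\a^0$ and $\e$, take $\a,y,\beta$ from that proposition, and denote
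\[
\cL:=Tv^*-J_0(\hat\a),\qquad M_t:=y-Ty^*+\int_0^t\beta_sdB^{\hat\a}_s.
\]
Then $M_T-\zeta=\int_0^T(f(\hat\a_t)-y^*)dt$. Using the occupation times of $\hat\a$ in \eqref{ell}, we get $\ell(M_T-\zeta)\le\int_0^T(v^*-f_0(\hat\a_t))dt$. Since $\ell$ is Lipschitz and $\hat a^*$ is the only maximizer of $f_0$,
\[
\E^{\hat\a}[\ell(M_T)]\le\cL+C\e,\qquad\E^{\hat\a}\int_0^T\1_{\{\hat\a_t\ne\hat a^*\}}dt\le C\cL.
\]
Fix $z^\circ\in\cU$ and an independent Brownian motion $B'$. Lemma \ref{lem-relax} applies to the martingale $M+\int\1_{\{\hat\a\ne\hat a^*\}}z^\circ dB'$, and yields
\[
\kappa(\cU)\sqrt T\le\cL+C\sqrt{\cL}+C\e.
\]
Hence $\cL\ge\kappa(\cU)\sqrt T-CT^{1/4}-C\e$. As $\a\in\cE_{2\e}(\a^0)$ and $\a^0$ is arbitrary, letting $\e\to0$ proves the upper bound for $V_0(T)$.

For $\ol v_0(T)$, apply the same argument to an arbitrary exact equilibrium, with $(y,\beta)=(J(\hat\a),Z^{\hat\a})$. Then $\zeta=0$, and $\beta_t\in\cN(\hat\a_t)$ by Lemma \ref{lem-dev}.

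{\bf Step 2.} We prove the lower bounds. An optimal $s$ in \eqref{ell} satisfies $\sum s_{\hat a}\le C|x|$, and $y^*_i>m_i$. So there is $c_1>0$ such that
\[
(v^*-\ell(x)-r,\ y^*+x)\in G\qquad\mbox{for }|x|\le2c_1,\ r\in[0,1].
\]
Since $\ell$ is Lipschitz, there are $C_2,\tau_1$ such that Proposition \ref{prop-del} applies to the point $\hat w=(v^*-\ell(x/\tau)-C_2/\sqrt\tau,\ y^*+x/\tau)$ whenever $\tau\ge\tau_1$ and $|x|\le c_1\tau$. It provides firm controls on $[0,\tau]$ with
\begin{equation}\label{settle}
J=\tau y^*+x,\qquad J_0\ge\tau v^*-\ell(x)-C\sqrt\tau.
\end{equation}

Let $\E^*$ and $B^*_t=B_t-b(\hat a^*)t$ correspond to the constant control $\hat a^*$. By scaling, there is $M=x+\int ZdB^*$, with $Z$ taking finitely many values in $\cZ$, such that $\E^*[\ell(M_T)]\le\kappa(\cZ)\sqrt T+1$. By Jensen's inequality, the same bound holds for $\E^*[\ell(M_\sigma)]$ at every stopping time $\sigma\le T$. In particular $|x|\le C\sqrt T<c_1T$ for large $T$. Define
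\[
\sigma:=(T-\tau_1)\wedge\inf\{t:|M_t|\ge c_1(T-t)\},\qquad\tau:=T-\sigma.
\]
Then $|M_\sigma|\le c_1\tau$ and $\tau_1\le\tau\le\tau_1+|M_\sigma|/c_1$, so $\E^*[\tau]\le C\sqrt T$.

Play $\hat a^*$ until $\sigma$, and then the control \eqref{settle} with parameters $(\tau,M_\sigma)$. On $[0,\sigma]$ we have $Y^{\hat\a}_t=(T-t)y^*+M_t$ and $Z^{\hat\a}=Z$. Thus $\hat\a$ is firm if $\cZ=\cU$, and $\a\in\cE(\a^0)$ if $\cZ=\cN$. Moreover,
\[
J_0(\hat\a)\ge Tv^*-\E^*\big[\ell(M_\sigma)+C\sqrt\tau\big]\ge Tv^*-\kappa(\cZ)\sqrt T-CT^{1/4}.
\]
Together with Proposition \ref{prop-firm}, this proves both lower bounds.

{\bf Step 3.} Constant processes $Z$ give $\kappa(\cZ)\le C\dist(0,\cZ)$. Lemma \ref{lem-huber}, homogeneity and $\ell(x)\ge c|x|$ give $\kappa(\cZ)\ge c\dist(0,\cZ)$.
\end{proof}

\section{The case of a fixed tolerance}\label{s6}

The constants in Proposition \ref{prop-firm} depend on $T$. This is harmless in \eqref{V0}, where $\e\to0$ for each $T$. With a large enough fixed tolerance, however, the followers can turn the construction of Section \ref{s4} against the leader. Let $\Pi(a_0)$ be the set $\Pi$ of the game in which $A_0$ is replaced by $\{a_0\}$.

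\begin{prop}\label{prop-tol}
Let Assumption \ref{ass} hold. Assume that $w$ is interior to $\Pi(a_0)$ for every $a_0$, and that
\[
w_0>\max_{a_0}\min\{v:(v,w)\in\co\hat f(a_0,A)\}.
\]
Then there are $\e_0$ and $C$ such that $V_{\e_0}(T)\le Tw_0+C$ for all $T$.
\end{prop}
\begin{proof}
Take $\Lambda=\{0,\bar\lambda\}$ with $\bar\lambda$ large. Then $\hat w$ is interior to the set $G_\Lambda$ of each game with frozen $a_0$. Lemma \ref{lem-geo} applies to all these games with common $\eta,L,\delta,\rho$.

Fix $\a^0$ and repeat the proof of Lemma \ref{lem-steer}. Each ball now carries one triple $(a,\lambda,\hat z(\cdot))$ for every $a_0$, and at time $t$ the followers use the triple for $\a^0_t$. The SDEs have random Lipschitz coefficients. We obtain $\a$ such that \eqref{R} holds and $Z_t\in\cU(\hat\a_t)$. With $y=Tw$ and $\beta=Z$, the variable \eqref{zeta} is $R_T$, and $|R_T|\le2\rho$. Thus $\a\in\cE_{4\rho}(\a^0)$ by Lemma \ref{lem-dev}. Since $\lambda\ge0$, the zeroth coordinate of \eqref{R} gives $J_0(\hat\a)\le Tw_0+2\rho$.
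\end{proof}

\section{Some examples}\label{s7}

Throughout this section $n=d=2$, $A_1=A_2=\{0,1\}$ and $b(\hat a)=a$. All the static games are potential games, so Assumption \ref{ass} (i) and (ii) hold by Remark \ref{rem-ass}. We first compute the price of robustness in a coordination game.

\begin{eg}\label{eg1}
Let $A_0=\{(0,0),(\pm1,0),(0,\pm1)\}$. For $a_0=(q_1,q_2)$ set
\[
f_i=\begin{cases}2a_1a_2-a_i,&a_0=(0,0),\\ q_i+a_i,&a_0\ne(0,0),\end{cases}\qquad f_0=-|q_1|-2|q_2|-6(1-a_1a_2).
\]
In the one period game the optimistic and robust values are $0$ and $-1$. In the dynamic game,
\[
\ol v_0(T)=0,\qquad V_0(T)=-\sqrt{2T/\pi}+O(T^{1/4}).
\]
\end{eg}
\begin{proof}
Best replies are unique, $m_i=0$, $\hat a^*=((0,0),1,1)$, $y^*=(1,1)$ and $v^*=0$. The profiles $(a_0,1,1)$ give $f=y^*+a_0$, so $y^*$ is interior to $\Pi$. Those with $a_0=(1,0)$ and $a_0=(0,1)$ verify Assumption \ref{ass} (iv). The constant control $\hat a^*$ is an equilibrium, so $\ol v_0(T)=0$.

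The profiles $(a_0,1,1)$ show that $\ell(x)\le|x_1|+2|x_2|$. Every other profile costs at least $6$ and has $|f_i-1|\le2$, so equality holds. A direct check gives
\[
\cU=\{z:\ z_{11}\wedge z_{22}>-1,\ z_{11}\vee z_{22}>1\}.
\]
Taking $x=0$ and $Z=\mathrm{diag}(1+\e,0)$, we get $\kappa(\cU)\le\sqrt{2/\pi}$.

Conversely, let $M=x+\int ZdB$ be admissible in \eqref{kappa}, and let $Z^1,Z^2$ be the rows of $Z$. The function $\psi(t,r):=\E|r+B^1_{1-t}|$ solves the backward heat equation, with $\psi(0,\cdot)\ge\sqrt{2/\pi}$ and $0\le\frac12\partial_{rr}\psi\le(2\pi(1-t))^{-1/2}$. Note that $|Z^1|<1$ forces $|Z^2|>1$. It\^o's formula and Lemma \ref{lem-huber} give, respectively,
\[
\E|M^1_1|\ge\sqrt{\frac2\pi}-\E\int_0^1\frac{\1_{\{|Z^1_t|<1\}}}{\sqrt{2\pi(1-t)}}dt,\qquad
2\E|M^2_1|\ge\E\int_0^1\frac{\1_{\{|Z^1_t|<1\}}}{2\sqrt{1-t}}dt.
\]
Since $\sqrt{2\pi}>2$, the sum is at least $\sqrt{2/\pi}$. Now apply Theorem \ref{thm2}.
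\end{proof}

In the next example the followers play a prisoners' dilemma, and the leader can only pay both of them a small bonus.

\begin{eg}\label{eg2}
Let $A_0=\{0,1\}$, $0<\mu<1/4$, and
\[
f_1=2a_2-a_1+\mu a_0,\qquad f_2=2a_1-a_2+\mu a_0,\qquad f_0=a_1+a_2-a_0.
\]
Then $V_0(T)=2T+O(\sqrt T)$, while $V_{\e_0}(T)\le5\mu T+C$ for some $\e_0$ and $C$ independent of $T$.
\end{eg}
\begin{proof}
At $z=0$ the action $0$ is strictly dominant, so $(0,0,0)$ and $(1,0,0)$ verify Assumption \ref{ass} (iv). The point $w=(2\mu,2\mu)$ is interior to $\Pi(0)$ and $\Pi(1)$, hence to $\Pi$, and $v^*=2$. Theorem \ref{thm1} gives the first claim. Since $f_0=f_1+f_2-(1+2\mu)a_0$, Proposition \ref{prop-tol} applies with $w_0=5\mu$.
\end{proof}

Finally, a single action with a unique static equilibrium is not enough for Theorem \ref{thm1}.

\begin{eg}\label{eg3}
Let $A_0=\{0,1\}$, $f_i=2(1-a_0)a_1a_2-a_i$ and $f_0=a_1a_2$. Then Assumption \ref{ass} (i)--(iii) hold and $0\in\cU(1,0,0)$, but $\ol v_0(T)=T$ and $V_0(T)=0$.
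\end{eg}
\begin{proof}
Best replies are unique, $m_i=0$, and $(\frac12,\frac12)$ is interior to $\Pi$. When $a_0=1$ and $z=0$, the action $0$ is strictly dominant. Note that $0\le J_0\le T$. The constant control $(0,1,1)$ is an equilibrium with $J_0=T$. On the other hand, $\a\equiv(0,0)$ is an equilibrium against every $\a^0$, and it gives $J_0=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BK} Beno\^{\i}t, J.-P. and Krishna, V., Finitely repeated games, {\it Econometrica} 53 (1985), 905--922.
\bibitem{BF} Bernard, B. and Frei, C., The folk theorem with imperfect public information in continuous time, {\it Theoretical Economics} 11 (2016), 411--453.
\bibitem{Conlon} Conlon, J. R., Cooperation for pennies: a note on $\e$-equilibria, {\it J. Econom. Theory} 70 (1996), 489--500.
\bibitem{FRZ} Feinstein, Z., Rudloff, B. and Zhang, J., Dynamic set values for nonzero-sum games with multiple equilibriums, {\it Math. Oper. Res.} 47 (2022), 616--642.
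\bibitem{FLM} Fudenberg, D., Levine, D. and Maskin, E., The folk theorem with imperfect public information, {\it Econometrica} 62 (1994), 997--1039.
\bibitem{GHZ} Guo, X., Hu, A. and Zhang, J., Optimization frameworks and sensitivity analysis of Stackelberg mean-field games, arXiv:2210.04110.
\bibitem{HT} H\"orner, J. and Takahashi, S., How fast do equilibrium payoff sets converge in repeated games?, {\it J. Econom. Theory} 165 (2016), 332--359.
\bibitem{LZZ} Li, J., Zhang, J. and Zhu, Z., Stackelberg games with a robust leader, arXiv:2607.21890.
\bibitem{Mat} Matsushima, H., Finitely repeated prisoners' dilemma with small fines: the penance contract, {\it Japanese Economic Review} 63 (2012), 333--347.
\bibitem{PP} Pardoux, E. and Peng, S., Adapted solution of a backward stochastic differential equation, {\it Systems Control Lett.} 14 (1990), 55--61.
\bibitem{Peng} Peng, S., {\it Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.
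\bibitem{QZ} Qiao, B. and Zhang, J., Set values of dynamic nonzero sum games and set valued Hamiltonians, arXiv:2408.09047.
\bibitem{Radner} Radner, R., Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives, {\it J. Econom. Theory} 22 (1980), 136--154.
\bibitem{San} Sannikov, Y., Games with imperfectly observable actions in continuous time, {\it Econometrica} 75 (2007), 1285--1329.
\bibitem{Segal} Segal, I., Coordination and discrimination in contracting with externalities: divide and conquer?, {\it J. Econom. Theory} 113 (2003), 147--181.
\bibitem{Smith} Smith, L., Necessary and sufficient conditions for the perfect finite horizon folk theorem, {\it Econometrica} 63 (1995), 425--430.
\bibitem{Winter} Winter, E., Incentives and discrimination, {\it American Economic Review} 94 (2004), 764--773.
\end{thebibliography}
\end{document}
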